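# Nonlinear MPC without Global Optimization: Stability and the Minimal Control Horizon under Incremental Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard stability conditions for model predictive control without terminal constraints presuppose global solutions of nonconvex problems. We remove this requirement for discrete time systems with Lipschitz derivative, convex input constraints and quadratic stage cost which satisfy the usual controllability bound, with constant $\gamma$, relative to every trajectory. If the control horizon $m$ satisfies $\gamma(1-1/\gamma)^m<1$, a sequence of convex programs yields a continuous, exponentially stabilizing multistep feedback. If $\gamma(1-1/\gamma)^m>\pi^2$, the class contains a periodic planar system which no continuous $m$-step feedback stabilizes. For time varying systems, the worst-case minimal control horizon of continuous laws is therefore $\gamma\ln\gamma+O(\gamma)$. For time invariant systems it exceeds $\gamma/11$. Shorter control horizons become possible if they depend on the state or if the previous plan is stored.

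## I. INTRODUCTION

Model predictive control (MPC) generates a feedback by repeatedly solving an optimal control problem over $N$ steps and applying the first $m$ elements of the solution. For schemes without stabilizing terminal conditions, Grüne, Pannek, Seehafer and Worthmann [1], building on [2], derived an explicit stability condition from a controllability bound with constant $\gamma$. It requires a prediction horizon $N$ of about $\gamma\ln\gamma$ for $m=1$, is symmetric under $m\mapsto N-m$, and extends to time varying control horizons.

This analysis concerns global minimizers, which are rarely available for nonlinear dynamics. Results on suboptimal MPC assume a feasible initial plan and terminal conditions [3], a solver that eventually meets a termination test [4], a convergence rate towards the optimum [5], or linear dynamics [6]. Closest to our question, Westenbroek et al. [7] obtain stability from stationary points when the cost is compatible with the geometry of the system, and give a counterexample otherwise. Roulet et al. [8] prove global convergence of iterative linear quadratic methods under a surjectivity condition on the linearizations.

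We instead impose the bound of [1] relative to every trajectory. This incremental condition is a global form of the one used for tracking MPC [9], and it holds if the linearizations along trajectories are uniformly stabilizable. For smooth systems with quadratic cost, convex input constraints and no active state constraints, we prove the following.

1. Whenever the condition of [1] holds for $m=1$, global optimization is unnecessary at the mirrored control horizon $m=N-1$. Convex programs produce a continuous stabilizing law. Alternatively, one may use any stationary point of a suitable penalty function that is no worse than the zero initial guess.
2. The long control horizon is necessary for continuous multistep laws. Over time varying systems, their minimal control horizon is $\gamma\ln\gamma+O(\gamma)$, whatever the prediction horizon, cost or terminal conditions. Over time invariant systems we prove a linear lower bound.
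3. With a state dependent control horizon, $N>\gamma$ suffices. With a stored plan, the stability condition of [1] remains valid for all time varying control horizons. Neither scheme uses global optimization.

Several tools have predecessors. Deforming a trajectory along a path underlies continuation methods [10] and control contraction metrics [11]. Our iteration is a Gauss–Newton method in the spirit of [12], [13], and the penalty argument adapts exact penalization [14]. The classical obstructions to continuous feedback [15], [16] are local and involve a linearization that is not stabilizable. The one found here occurs on a Euclidean space, for systems in which every trajectory can be joined from every state in finite time.

Section II fixes the setting. Section III derives the stability condition, and Section IV shows that it is asymptotically sharp. Section V treats shorter time varying control horizons. Section VI gives two examples on computational effort.

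## II. Problem Formulation

We consider

$$x(n+1)=f_n(x(n),u(n))\tag{1}$$

on real Hilbert spaces $X$ and $U$. The sets $\mathbb X\subseteq X$ and $\mathbb U\subseteq U$ are closed and convex and contain the origin. With $\mathbb W=\mathbb X\times\mathbb U$, we suppose $f_n(\mathbb W)\subseteq\mathbb X$ and $f_n(0,0)=0$. Thus $\mathbb X$ is only an invariant domain, for instance $X$ itself. The stage cost of $z=(x,u)$ is $\ell(z)=|z|^2=|x|^2+|u|^2$, and $J_\infty$ denotes its sum along the closed loop.

A *plan* of length $N$ is any $z=(z_0,\dots,z_{N-1})\in\mathbb W^N$, where $z_k=(x_k,u_k)$. It is a *trajectory from $\xi$* at time $n$ if $x_0=\xi$ and $x_{k+1}=f_{n+k}(z_k)$ for $k<N-1$. The initial time is usually suppressed.

**Definition 1 (Multistep feedback law).** Given control horizons $(m_k)_{k\ge0}$, let $n_k=\sum_{i<k}m_i$. A multistep feedback law is a family of maps $\mu_k:\mathbb X\to\mathbb U^{m_k}$, where $\mu_k(x(n_k))$ supplies the inputs at times $n_k,\dots,n_{k+1}-1$. It is *continuous* if every $\mu_k$ is continuous. It is *stabilizing* if $x(n)\to0$ uniformly on compact sets of initial states.

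Continuous laws include solvers that perform a fixed number of continuous iterations from a fixed initial guess, as well as continuous approximations of an MPC law.

**Assumption 2.** There are $\kappa>0$ and $\gamma\ge2$ with the following properties.

(i) Each $f_n$ is differentiable near $\mathbb W$, and $Df_n$ is $\kappa$-Lipschitz on $\mathbb W$.

(ii) For each trajectory $z$ and each $\xi\in\mathbb X$, there is a trajectory $z'$ from $\xi$, with the same initial time and length, such that

$$\sum_k|z'_k-z_k|^2\le\gamma|\xi-x_0|^2.\tag{2}$$

For $z=0$, (2) is the condition of [1] with $\gamma_i=\gamma$. Requiring it for all $z$ is a real restriction, which typically excludes unstable plants with saturating inputs. It can be verified on linearizations.

**Proposition 3.** *Let Assumption 2(i) hold. Suppose that, for every trajectory $z$ and every $\eta\in X$, the linearized system*

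$$\eta_0=\eta,\qquad\eta_{k+1}=Df_{n+k}(z_k)(\eta_k,v_k)$$

*has a solution of cost at most $\gamma_0|\eta|^2$ with each $v_k$ in the tangent cone of $\mathbb U$ at $u_k$. Then (2) holds for every $\gamma>\gamma_0$.*

*Proof.* The trajectories of a given length and initial time form a complete metric space under the $\ell^2$ distance. Apply Ekeland's principle [17] to $g(z')=|\xi-x_0'|$. It yields a trajectory $z'$ such that, for all trajectories $z''$,

$$g(z')+\gamma^{-1/2}\|z'-z\|\le g(z),\qquad g(z'')\ge g(z')-\gamma^{-1/2}\|z''-z'\|.$$

Suppose $\eta=\xi-x'_0\ne0$. Approximating tangent directions by feasible ones, we find a linearized solution $y$ along $z'$ with feasible directions $v_k$ and $\|y\|<\sqrt\gamma|\eta|$. The trajectory with initial state $x'_0+t\eta$ and inputs $u'_k+tv_k$ has distance $t\|y\|+o(t)$ from $z'$ and lowers $g$ by $t|\eta|$. This contradicts the second inequality for small $t$. Hence $x'_0=\xi$, and the first inequality is (2). ∎

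Put $\rho=1-1/\gamma$ and $q_m=\gamma\rho^m$. For $\gamma_i=\gamma$, the suboptimality index of [1] reads

$$\alpha_{N,m}=1-\frac{\rho^N}{(1-\rho^m)(1-\rho^{N-m})}.\tag{3}$$

In particular,

$$\alpha_{m+1,1}=\alpha_{m+1,m}=\frac{\gamma(1-q_m)}{\gamma-q_m}.\tag{4}$$

So $q_m<1$ is precisely the stability condition of [1] for classical MPC with $N=m+1$. With global minimizers it gives $J_\infty\le\gamma|x(0)|^2/\alpha_{m+1,1}$.

*Notation:* for $y\in(X\times U)^N$ we use the tails $T_k(y)=\sum_{j\ge k}|y_j|^2$, with $T_N(y)=0$, and the norm

$$[y]=\max_{0\le k<N}\big(\rho^{-k}T_k(y)\big)^{1/2}.$$

## III. Stability Condition

The first result attains this worst-case cost bound, up to an arbitrarily small loss, by solving only convex problems.

**Theorem 4.** *Let Assumption 2 hold, and let $q_m<1$, $N>m$ and $\omega>\gamma/\alpha_{m+1,1}$. For sufficiently small $\theta$, the inputs computed by Algorithm 6 below define a continuous multistep feedback law which satisfies*

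$$\omega|x(n_{k+1})|^2\le\omega|x(n_k)|^2-\sum_{n=n_k}^{n_{k+1}-1}\ell(x(n),u(n))\tag{5}$$

*for all control horizons with $m\le m_k\le N-1$. The closed loop is exponentially stable on $\mathbb X$, and $J_\infty\le\omega|x(0)|^2$.*

The computed plan does not depend on $m_k$. Packet dropouts may therefore prolong the control horizon up to $N-1$ without notice.

To prepare the proof, define the *defects* of a plan $z$ relative to $\xi\in\mathbb X$ by $w_0=\xi-x_0$ and $w_k=f_{n+k-1}(z_{k-1})-x_k$ for $k\ge1$. Set

$$e(z,\xi)=\sum_{k=0}^{N-1}\rho^{-k/2}|w_k|.$$

**Lemma 5.** *Under Assumption 2(ii), for every plan $z$ and every $\xi\in\mathbb X$ there is a trajectory $z'$ from $\xi$ with $[z'-z]\le\sqrt\gamma\,e(z,\xi)$.*

*Proof.* First let $z$ be a trajectory, and choose $z'$ by (2). For $k=1,\dots,N-1$ in turn, test whether

$$T_k(z'-z)\le\gamma|x'_k-x_k|^2.$$

If the test fails, use (2) to replace the tail of $z'$ from index $k$ by one that starts at $x'_k$ and passes it. This leaves $x'_0,\dots,x'_k$ unchanged and lowers $T_0,\dots,T_k$, so the earlier inequalities persist. In the end $T_k\le\gamma(T_k-T_{k+1})$ for all $k$, and hence $T_k\le\gamma\rho^k|w_0|^2$.

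For a general plan, remove the defects in the order $j=N-1,\dots,0$. When $j$ is reached, the tail from index $j$ is a trajectory from $x_j$. Replace it by the trajectory from $x_j+w_j\in\mathbb X$ given by the first part. The change $y$ satisfies

$$T_k(y)\le\gamma\rho^{\max\{k-j,0\}}|w_j|^2\le\gamma\rho^{k-j}|w_j|^2.$$

Thus $[y]\le\sqrt\gamma\rho^{-j/2}|w_j|$. Summing over $j$ proves the claim. ∎

Let $\bar e_z(z',\xi)$ be obtained from $e(z',\xi)$ by linearizing each $f_{n+k}$ at $z_k$. This function is convex in $(z',\xi)$. Assumption 2(i) gives

$$|e(z',\xi)-\bar e_z(z',\xi)|\le Q(z'-z),\qquad Q(y):=\frac\kappa2\sum_{k=0}^{N-1}\rho^{-(k+1)/2}|y_k|^2.\tag{6}$$

Summation by parts and $T_k(y)\le\rho^k[y]^2$ yield

$$\sum_k\rho^{-k/2}|y_k|^2=T_0(y)+(1-\sqrt\rho)\sum_{k\ge1}\rho^{-k/2}T_k(y)\le(1+\sqrt\rho)[y]^2.$$

Since $\rho\ge1/2$, we obtain a bound independent of $N$:

$$Q(y)\le\tfrac32\kappa[y]^2.\tag{7}$$

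**Algorithm 6.** Let $x\in\mathbb X$ and $\theta\in(0,1)$ be given. Put $h=\theta(1-\theta)/(3\kappa\gamma)$ and $z^0=0$. For $i=1,2,\dots$:

1. Let $\xi^i$ be the projection of $x$ onto the ball of radius $ih$ around the origin, and set $d_i=e(z^{i-1},\xi^i)$.
2. Let $z^i$ minimize $\bar e_{z^{i-1}}(z,\xi^i)+Q(z-z^{i-1})$ subject to $z\in\mathbb W^N$ and $[z-z^{i-1}]\le\sqrt\gamma\,d_i$.

Each subproblem is strongly convex and has the feasible point $z^{i-1}$, so it has a unique solution.

**Proposition 7.** *Let Assumption 2 hold and put $\beta=(1-\theta)^{-2}$. The iterates converge to a trajectory $\zeta(x)$ from $x$ which depends continuously on $x$ and satisfies*

$$T_k(\zeta(x))\le\beta\gamma\rho^k|x|^2,\qquad k=0,\dots,N-1.\tag{8}$$

*For every integer $I\ge\max\{1,|x|/h\}$ and every $j\ge0$,*

$$[z^{I+j}-\zeta(x)]\le\beta\sqrt\gamma\,\theta^{2^j}|x|.\tag{9}$$

*Proof.* Lemma 5 provides a trajectory $z'$ from $\xi^i$ that is feasible for the $i$th subproblem. By (6), its objective value is at most $2Q(z'-z^{i-1})$. Also by (6), the objective majorizes $e(\cdot,\xi^i)$. With (7) we get $e(z^i,\xi^i)\le3\kappa\gamma d_i^2$, and therefore

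$$d_1=|\xi^1|\le h,\qquad d_{i+1}\le3\kappa\gamma d_i^2+|\xi^{i+1}-\xi^i|.$$

Since $|\xi^{i+1}-\xi^i|\le h$ and $\theta^2+\theta(1-\theta)=\theta$, induction gives $3\kappa\gamma d_i\le\theta$. Summing the recursion yields $\sum_i d_i\le|x|/(1-\theta)$. Hence the iterates converge, and their limit has zero defect and norm $[\zeta(x)]\le\sqrt{\beta\gamma}|x|$. This is (8).

For $i\ge I$ we have $\xi^i=x$, so $3\kappa\gamma d_{I+j}\le\theta^{2^j}$. Consequently $d_{I+j+1}\le\theta^{2^j}|x|/(1-\theta)$, and the subsequent $d_i$ decrease at least by the factor $\theta$. This proves (9).

By (9), convergence is uniform on bounded sets. It remains to show that the solution of a subproblem depends continuously on its center $\bar z\in\mathbb W^N$, its radius $r$ and $\xi$. The objective is jointly Lipschitz on bounded sets and uniformly strongly convex. A feasible point for $(\bar z,r)$ becomes feasible for $(\bar z',r')$ after moving towards $\bar z'$ by at most $[\bar z-\bar z']+|r-r'|$. Thus the feasible set is Hausdorff continuous, and the optimal value is continuous. A minimizer for perturbed data is then close to an almost optimal feasible point of the original problem. By strong convexity, it is close to the original minimizer. ∎

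*Proof of Theorem 4.* By (4), the condition on $\omega$ is equivalent to

$$c^2:=\gamma+(\omega-1)q_m<\omega.\tag{10}$$

Choose $\theta$ with $\beta c^2<\omega$. For $z=\zeta(x)$ and $m\le m'\le N-1$, (8) gives

$$\sum_{k<m'}|z_k|^2+\omega|x_{m'}|^2\le T_0(z)+(\omega-1)T_{m'}(z)\le\beta c^2|x|^2\le\omega|x|^2.$$

This is (5), and summation bounds $J_\infty$. Moreover, (5) implies $|x(n_{k+1})|^2\le(1-1/\omega)|x(n_k)|^2$, and $|x(n)|^2\le\omega|x(n_k)|^2$ between updates. Since $m_k<N$, exponential stability follows. ∎

**Remark 8.** Finitely many iterations suffice. Let $L$ bound $\|Df_n\|$ on the ball of radius $2\sqrt{\beta\gamma}|x|$ in $\mathbb W$. Within this ball, input errors of size $\delta$ change stage $k$ of a trajectory by at most $(1+L)^k\delta$. The whole trajectory then changes by at most $(2+2L)^N\delta$ in the norm $[\cdot]$. By (9) and the strict inequality $\beta c^2<\omega$, the inputs of $z^{I+j}$ still satisfy (5) for large $j$. For example, if $q_m\le1/8$, we may take $\theta=1/2$ and $\omega=10\gamma$. Then

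$$12\kappa\gamma|x|+\log_2\!\big(N\ln(2+2L)\big)+O(1)\tag{11}$$

convex programs suffice, independently of the dimensions.

Algorithm 6 does not minimize the MPC cost. The next result applies to solvers that do so locally. Take $N=m+1$ and use the cost with final weight from [1],

$$\|z\|_\omega^2=\sum_{k<m}|z_k|^2+\omega|z_m|^2.$$

For the measured state $x$, define the penalty function

$$\Psi(z)=\|z\|_\omega+\sqrt\omega\,|x-x_0|+\lambda e(z,x_0).$$

A plan $z$ is *stationary* if the directional derivative $\Psi'(z;z'-z)$ is nonnegative for every plan $z'$. Every local minimizer is stationary.

**Theorem 9.** *Let Assumption 2 hold, and let $q_m<1$, $\omega>\gamma/\alpha_{m+1,1}$ and $\lambda\ge\sqrt\omega\max\{2,3\kappa\gamma|x|\}$. Every stationary plan $z$ with $\Psi(z)\le\Psi(0)$ is a trajectory from $x$ and satisfies $\|z\|_\omega^2\le\omega|x|^2$. Hence MPC with control horizon $m$ satisfies (5) for any choice of such plans.*

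*Proof.* Replacing $e$ by $\bar e_z$ gives a convex function $\bar\Psi$. By (6), it has the same directional derivatives at $z$ as $\Psi$, so $z$ minimizes $\bar\Psi$ over $\mathbb W^N$. With $c$ from (10), we also have $\|y\|_\omega\le c\gamma^{-1/2}[y]$.

Let $d=e(z,x_0)$. From $\lambda d\le\Psi(0)=\sqrt\omega|x|$ we obtain $3\kappa\gamma d\le1$. For the trajectory $z'$ from $x_0$ given by Lemma 5,

$$0\le\bar\Psi(z')-\bar\Psi(z)\le cd+\lambda\big(\tfrac32\kappa\gamma d^2-d\big)\le(c-\lambda/2)d.$$

Since $c<\sqrt\omega\le\lambda/2$, it follows that $d=0$.

If $x_0\ne x$, apply Lemma 5 with $\xi$ at distance $t$ from $x_0$ on the segment towards $x$. Then

$$0\le(c-\sqrt\omega)t+\tfrac32\lambda\kappa\gamma t^2,$$

which fails for small $t>0$. Thus $x_0=x$ and $\|z\|_\omega=\Psi(z)\le\sqrt\omega|x|$. ∎

Poor local minimizers may still exist. However, every descent method for $\Psi$ started at the zero plan satisfies $\Psi(z)\le\Psi(0)$ automatically.

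## IV. Minimal Control Horizon

With global minimizers, $m=1$ is stabilizing once $N$ is large. For continuous laws, no prediction horizon can compensate for a short control horizon.

**Theorem 10.** *(a) Let $q_m>\pi^2$, and fix control horizons $m_k\le m$. There is a system with $\mathbb X=\mathbb R^2$ and $\mathbb U=\mathbb R$ which satisfies Assumption 2 and has no continuous stabilizing law with these control horizons. Each $f_n$ is real analytic, and the system is periodic if $m_k$ is constant.*

*(b) Let $p\in\mathbb N$ and $\gamma\ge11p$. There is a real analytic, time invariant system with $\mathbb X=\mathbb R^{2p}$ and $\mathbb U=\mathbb R$ which satisfies Assumption 2 and has no continuous stabilizing law for any sequence of control horizons $m_k\le p$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The equilibrium will be $1$ in each complex component, and a translation moves it to the origin. For $\varepsilon>0$, put $K=\varepsilon^{-1/2}$ and

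$$S(x,u)=\frac{\operatorname{Im}(xe^{\mathrm iKu})}{\sqrt{1+\varepsilon|x|^2}}.$$

This function has bounded first and second derivatives and is 1-Lipschitz in $x$. Rotations of the state can be compensated by the input:

$$S(xe^{\mathrm i\varphi},u-\varphi/K)=S(x,u).\tag{12}$$

(a) Choose $1+\varepsilon=\sqrt{q_m}/\pi$ and $a^2=(\gamma-1)/(1+\varepsilon)$. Let $s_n(x,u)=S(x,u)$ if $n$ is an update time $n_k$, and $s_n(x,u)=\operatorname{Im}x$ otherwise. Define

$$f_n(x,u)=\begin{cases}\exp(\mathrm ia\,s_n(x,u))&\text{if }n+1\text{ is an update time},\\ 1+\mathrm i\sqrt\rho\,s_n(x,u)&\text{otherwise}.\end{cases}$$

At most four maps occur, and all have bounded second derivatives. Thus Assumption 2(i) holds.

We prove (2) by induction on the length, the case of length one being trivial. Given $z$ and $\xi$, put $\delta=|\xi-x_0|$ and $u'_0=u_0$. The two resulting values $s,s'$ of $s_n$ differ by at most $\delta$.

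If $n+1$ is not an update time, then $|x'_1-x_1|^2\le\rho\delta^2$. The induction hypothesis gives total cost at most $(1+\gamma\rho)\delta^2=\gamma\delta^2$.

Otherwise $x'_1=x_1e^{\mathrm i\varphi}$ with $\varphi=a(s'-s)$. Set $u'_1=u_1-\varphi/K$ and copy all later inputs. By (12), the trajectories coincide from index two on. The cost is at most $(1+a^2+\varepsilon a^2)\delta^2=\gamma\delta^2$.

Now take any continuous law, and let $v_k(x)$ be the first input in $\mu_k(x)$. On the unit circle, the closed loop map from $n_k$ to $n_{k+1}$ is

$$x\mapsto\exp\!\Big(\mathrm ig_k\operatorname{Im}\big(xe^{\mathrm iKv_k(x)}\big)\Big),\qquad g_k=\frac{a\rho^{(m_k-1)/2}}{\sqrt{1+\varepsilon}}=\frac{\sqrt{q_{m_k}}}{1+\varepsilon}\ge\pi.$$

The map $x\mapsto xe^{\mathrm iKv_k(x)}$ is homotopic to the identity of the circle, by scaling $v_k$ to zero. It is therefore surjective. Its imaginary part covers $[-1,1]$, and $g_k\ge\pi$, so the closed loop maps the circle onto itself. Consequently, for every $k$, some initial state on the circle leads to $x(n_k)=-1$. The law is not stabilizing.

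(b) Take $\varepsilon=1/200$ and $a=\pi\sqrt{1+\varepsilon}$. On $\mathbb C^p$ define

$$f(x^1,\dots,x^p,u)=\big(x^2,\dots,x^p,\exp(\mathrm iaS(x^1,u))\big).$$

Assumption 2(i) holds as before. The $p$ entries circulate independently, and each input acts on just one of them.

Consider an entry with initial deviation $\delta$ from a given trajectory. Copy the reference input at its first passage through $S$, and compensate the resulting rotation by (12) at its second passage. Its contribution to (2) is at most

$$(p+pa^2+\varepsilon a^2)\delta^2\le11p\,\delta^2.$$

Summing over the entries proves (2).

Let $v_1,\dots,v_r$, with $r\le p$, be the continuous inputs of one block. On the torus $|x^1|=\dots=|x^p|=1$, the block map is a composition of three maps:

- the first multiplies $x^j$ by $e^{\mathrm iKv_j(x)}$ for $j\le r$;
- the second applies $y\mapsto\exp(\mathrm i\pi\operatorname{Im}y)$ to these $r$ entries;
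- the third permutes the entries cyclically.

The first is homotopic to the identity, has degree one and is therefore surjective. The other two are plainly surjective. So every block maps the torus onto itself, and convergence on it cannot be uniform. ∎

For $p=1$, part (b) excludes every continuous state feedback, even a time dependent one. Yet the continuous two-step law $u_0=0$, $u_1=-aS(x,0)/K$ reaches the equilibrium from every state. It retains a real valued angle which the next measurement reveals only modulo $2\pi$.

Let $\hat m(\gamma)$ be the smallest $m$ such that every system (1) satisfying Assumption 2 with constant $\gamma$ has a continuous stabilizing law with constant control horizon $m$. Theorems 4 and 10, together with $\gamma-1<1/\ln(1/\rho)<\gamma$, give the following.

**Corollary 11.** *The minimal control horizon satisfies*

$$\frac{\ln\gamma-2\ln\pi}{\ln\gamma-\ln(\gamma-1)}\le\hat m(\gamma)\le1+\frac{\ln\gamma}{\ln\gamma-\ln(\gamma-1)}.$$

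*Hence $\hat m(\gamma)=\gamma\ln\gamma+O(\gamma)$. For time invariant systems, the corresponding number exceeds $\gamma/11$ and obeys the same upper bound.*

## V. Time Varying Control Horizon

Theorem 10 concerns prescribed update times and laws without further memory. Relaxing either restriction permits shorter control horizons, still without global optimization. First we choose the control horizon from the computed plan, an idea used in [18], [19].

**Proposition 12.** *Let Assumption 2 hold and let $N>\gamma$. Choose $\theta$ and $\omega>1$ such that*

$$\beta\gamma\le\omega\big(1-(1-1/\omega)^N\big).$$

*Then, for every $x$, the plan $\zeta(x)$ satisfies (5) for some control horizon in $\{1,\dots,N-1\}$. Choosing such a horizon at each update gives exponential stability and $J_\infty\le\omega|x(0)|^2$.*

*Proof.* The parameters exist because the right hand side tends to $N$ as $\omega\to\infty$. For $z=\zeta(x)$, put $D_j=\omega|x|^2-\sum_{k<j}|z_k|^2$. Then $D_1\le(1-1/\omega)D_0$. If no control horizon works, we have

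$$D_j<\omega|x_j|^2\le\omega(D_j-D_{j+1}),\qquad1\le j<N.$$

Thus $D_N<(1-1/\omega)^N\omega|x|^2$. This means $T_0(z)>\beta\gamma|x|^2$, contradicting (8). ∎

The proof uses (2) only for lengths up to $N$. Under that hypothesis the condition $N>\gamma$ is sharp, since $x^+=x$ satisfies it with $\gamma=N$.

If the control horizons are imposed by a network, we store the plan instead. Let $\bar\gamma=\beta\gamma$. A *sweep* of a trajectory $z$ tests the inequalities

$$T_k(z)\le\bar\gamma|x_k|^2\tag{13}$$

for $k=0,\dots,N-1$ in turn. Whenever a test fails, it replaces the tail by the trajectory $\zeta(x_k)$ of matching length and initial time. As in Lemma 5, a sweep establishes all inequalities (13) without increasing the cost. Related termination tests appear in [4]. Here Proposition 7 guarantees that they can be met.

The scheme starts with the swept plan $\zeta(x(0))$. After $m$ inputs of the current plan $z$ have been applied, it proceeds as follows.

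1. Choose $j\in\{m,\dots,N-1\}$ minimizing $T_m(z)-T_j(z)+\bar\gamma|x_j|^2$.
2. Extend $z_m,\dots,z_{j-1}$ to length $N$ by $\zeta(x_j)$.
3. Apply any local solver that returns a trajectory from the same state with no greater cost, and sweep the result.

**Theorem 13.** *Let Assumption 2 hold, and let $\bar\alpha_{N,m}$ be (3) with $\bar\gamma$ in place of $\gamma$. If $\bar\alpha_{N,1}>0$, this scheme is exponentially stabilizing for all control horizons $m_k\in\{1,\dots,N-1\}$, and*

$$J_\infty\le\bar\gamma|x(0)|^2/\bar\alpha_{N,1}.$$

*It calls Algorithm 6 at most $N+1$ times per update. The condition holds for small $\theta$ whenever $\alpha_{N,1}>0$.*

*Proof.* The construction enforces the inequalities which [1] derives from global optimality. We repeat the resulting estimate for completeness. Write $\bar\rho=1-1/\bar\gamma$ and $T_k=T_k(z)$. By (13), $T_m\le\bar\rho^mT_0$, and so

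$$T_m\le\frac{\bar\rho^m}{1-\bar\rho^m}(T_0-T_m).$$

Let $\nu$ be the minimum in step 1. It bounds the cost of the new plan. The numbers $D_j=\nu-T_m+T_j$ satisfy $D_j\le\bar\gamma(D_j-D_{j+1})$ for $m\le j<N$. Hence $\nu-T_m\le\bar\rho^{N-m}\nu$. Combining the two estimates gives

$$\nu\le T_0-\bar\alpha_{N,m}(T_0-T_m).$$

The denominator in (3) is concave and symmetric in $m$, so $\bar\alpha_{N,m}\ge\bar\alpha_{N,1}$. Summation over the updates proves the cost bound. Finally, $T_0-T_m\ge T_0/\bar\gamma$, so the plan costs decay geometrically. ∎

## VI. Examples

The first example shows that the leading term of (11) has the optimal order. We allow a deterministic algorithm to evaluate $f$ and $Df$ in *rounds*, each consisting of finitely many points. One iteration of Algorithm 6 uses one round.

**Example 14.** We adapt the chain function of Carmon et al. [20]. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. Put $\phi=\pi/2+\arctan$. For $v\in\ell^2$, with the convention $v_0=1$, define

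$$G(v)=\sum_{i\ge1}\big(\psi(v_{i-1})\phi(v_i)-\psi(-v_{i-1})\phi(-v_i)\big)-\frac\pi2.$$

The sum is locally finite, and $G(0)=0$. The Hessian is tridiagonal with bounded entries, so $\nabla G$ has an absolute Lipschitz constant $\kappa_0$. All terms of $\partial_iG$ are nonnegative. At the first index with $|v_i|<1$, we therefore have $\partial_iG\ge1/2$.

For orthonormal vectors $b_1,b_2,\dots$ in $\mathbb U=\ell^2$, consider the scalar system

$$x^+=2x+aG\big((\langle u,b_i\rangle/\tau)_{i\ge1}\big),\qquad a=\frac{48\kappa_0}{\kappa\gamma},\qquad\tau^2=\frac{a\kappa_0}{\kappa}.$$

It satisfies Assumption 2(i). Its input gradient has norm at least $a/(2\tau)$, so each linearization can be steered from $\eta$ to zero in one step at cost at most $(1+\gamma/3)\eta^2$. Proposition 3 yields (2).

Suppose an algorithm uses $r$ rounds and then outputs a finite input sequence, which we count as round $r+1$. Choose $b_j$ orthogonal to its predecessors and to all inputs submitted in rounds $1,\dots,j$. In round $j$, all coordinates $v_i$ with $i\ge j$ vanish. The answers then involve only $b_1,\dots,b_j$, so this choice is consistent.

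Every input returned by the algorithm has $|G|\le\pi(r+2)$. If $\pi(r+2)a<R$, the state starting at $x=R$ increases at every step. Thus finding an input sequence that reduces $|x|$ requires, in the worst case,

$$r\ge\frac{\kappa\gamma R}{48\pi\kappa_0}-2.$$

The second example shows that the condition of [1] alone admits no comparable bound, even in dimension one.

**Example 15.** Let $\chi:\mathbb R\to[0,1]$ be smooth, with support in $(0,1)$ and maximum one. For $p\in\mathbb N$ and an unknown $j\in\{0,\dots,2^p-1\}$, consider

$$x^+=x^2\big(1-4^{-p}\chi(2^pu-j)\big),\qquad\mathbb X=\mathbb U=[0,1].$$

Assumption 2(i) holds with $\kappa$ independent of $p$. For $x\le1/2$, zero input costs at most $2x^2$. For $x>1/2$, apply one input at which $\chi=1$ and zero afterwards. The cost is at most

$$2+\sum_{k\ge0}\exp(-2^{k+1-2p})\le2p+3.$$

Hence the condition of [1] holds with $\gamma=8p+12$.

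Start at $x=1$ and answer all evaluations as if the system were $x^+=x^2$. As long as the evaluations and applied inputs together number fewer than $2^p$, they miss one of the intervals $(j2^{-p},(j+1)2^{-p})$. The answers are consistent with that $j$, and the state remains at $1$. In the worst case, a deterministic controller therefore needs $2^{(\gamma-12)/8}$ evaluations and time steps in total to move the state at all.

## VII. Conclusions

For smooth, incrementally controllable systems with quadratic cost, stability of MPC can be guaranteed without global optimization. For continuous laws without further memory, the price is a long control horizon. Its worst-case length over time varying systems is $\gamma\ln\gamma+O(\gamma)$, which to leading order equals the prediction horizon that [1] requires for classical MPC. State dependent updates or a stored plan reduce this price.

Our cost estimates are relative to $\gamma|x|^2$ and do not assert near optimality for each individual state. We have not determined whether the logarithmic factor is necessary for time invariant systems. Active state constraints also remain open.
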